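# When Stability Forces Locality: Link Analysis Ranking Algorithms on Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of *Link Analysis Ranking* has mostly examined algorithms one at a time, asking whether each is stable and whether it is similar to a simple heuristic. We show that on product graphs, enough stability determines the form of every *label-independent* algorithm, that is, every algorithm that ignores the names of the pages. Let $n$ be the number of pages and $m$ the expected number of links.

(a) Suppose that $m=\Theta(n)$ and that the expected degrees have a bounded moment of some order above one, as do power laws with any exponent above 2. Then every label-independent algorithm that is stable under $k\le n$ adversarial link changes, with $k=\omega(n\log\log n/\log n)$, is similar to a *local* algorithm. The local algorithm crawls $n^{o(1)}$ pages within distance $O(n/k)$ of a page and looks up the score of that page in a table, which may depend on the model.

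(b) This fails for $k=o(n/(\log n\log\log n))$, already on Erdős–Rényi graphs. The threshold for (a) is therefore $n/(\log n)^{1+o(1)}$.

(c) If $m=\omega(n)$, with no other assumption on the model, every label-independent algorithm that is stable under $\omega(\sqrt{nm})$ link changes is similar to a function of the in-degree and out-degree. This fails below $\sqrt{nm}$ on Erdős–Rényi graphs of density $1/2$.

All results hold for both the Euclidean distance and the rank distance.

## 1 Introduction

A Link Analysis Ranking (LAR) algorithm infers the authority of Web pages from the links between them. HITS [15] and PAGERANK [5] are the best known examples. Their appeal is that they use the whole graph, and so might see more than the INDEGREE heuristic, which only counts incoming links. Since links can be manipulated, we also want the output to be insensitive to changes in the graph.

Borodin et al. [4] formalized these concerns as *similarity* and *stability*, and obtained mostly negative results on the class of all graphs. Donato, Leonardi and Tsaparas [9] turned to *product graphs*, in which page $i$ links to page $j$ with probability $h_ia_j$. Under density assumptions, they proved that HITS is stable on this class, and also that it is similar to INDEGREE. They asked about other algorithms, about rank similarity, and about power laws with exponent below 3.

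In their theorem, HITS is stable in a regime where it also does little more than count links. This suggests a question about all algorithms at once. Can an algorithm be very stable on product graphs and still make real use of the global link structure?

**Our contribution.** We show that for label-independent algorithms it cannot, and we determine, up to $\log\log n$ factors, how much stability is needed on sparse graphs. The algorithm need not be spectral, monotone or efficient. Stability is measured against $k$ adversarial link changes. In [4, 9] the number $k$ is fixed, whereas we let it grow with $n$.

- Theorem 1 concerns sparse product graphs whose expected degrees have a bounded moment of order $1+\gamma$. Stability under $k=\omega(n\log\log n/\log n)$ changes forces similarity to a local algorithm of radius $O(n/k)$. The approximation is page by page, on the same graph. The local algorithm is deterministic, and it is not told the latent parameters of the pages that it visits.
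- Corollary 1 concerns algorithms that are stable under every $o(m)$ changes, on the same graphs. Up to an arbitrarily small error, these are exactly the algorithms that crawl a bounded number of pages and assign bounded scores.
- Theorem 2 concerns arbitrary product graphs with $m=\omega(n)$. Stability under $\omega(\sqrt{nm})$ changes forces similarity to a function of the two degrees of a page.
- Theorems 3 and 4 give label-independent algorithms that are stable just below these thresholds and violate the conclusions. In particular, stability for fixed $k$ does not suffice.

The proof of Theorem 1 has three steps. Stability under random changes implies that the algorithm is local, apart from $n^{o(1)}$ global statistics of the graph. An adversary can control all these statistics with few link changes, so a stable algorithm cannot depend on them. Finally, the product structure lets us replace the latent parameters by observed degrees.

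## 2 Related Work

### 2.1 Theoretical study of LAR algorithms

Stability, similarity, the rank distance and label independence come from Borodin et al. [4]. They also characterize INDEGREE by axioms, one of which is a form of locality. For us locality is a conclusion, and its meaning is different. Ng, Zheng and Jordan [20] relate the stability of HITS to the eigengap. Lempel and Moran [17] prove rank instability on authority-connected graphs. Donato et al. [9] extend the framework to random graphs and relate similarity to stability. We go in the opposite direction, from stability to similarity.

### 2.2 The product graph model

The model is due to Azar et al. [2], and is the directed form of the Chung–Lu model [7]. Much is known about particular algorithms on it and on related models. Lee and Olvera-Cravioto [16] find the limit law of PAGERANK on inhomogeneous digraphs. Garavaglia, van der Hofstad and Litvak [13] prove that PAGERANK is approximated by a function of a bounded neighborhood. Dasaratha [8] proves concentration of spectral centralities under spectral assumptions, and Exarchakos et al. [10] compare the rankings of different centralities. These works start from the formulas that define the algorithms. We know of no earlier theorem that derives locality from stability for arbitrary ranking algorithms.

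### 2.3 Stable algorithms and local algorithms

Local algorithms have low sensitivity on graphs of bounded degree. Fleming and Yoshida [11] use this to derive distributed lower bounds. Theorem 1 is a converse on random graphs.

The closest technical precedent is the work of Montanari and Wein [19]. They reduce constant-degree polynomial estimators in a Gaussian rank-one model to tree-structured polynomials, and so to message passing. Our Lemma 4 is a reduction of the same kind, for sparse graphs and growing degree. It uses the orthogonal decomposition of graph statistics studied by Janson [14]. The principle that symmetry and low influence lead to local structure goes back to Friedgut [12].

Lemma 3 is a blowing-up argument in the tradition of [1]; see [18] for its use in adversarial learning. The degree-invariant variant of the product model in Section 4.3 is that of Britton, Deijfen and Martin-Löf [6]. The idea that a small neighborhood can identify a node, used in Section 6.1, appears in Bollobás [3].

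## 3 The theoretical framework

Graphs are directed, have node set $[n]$, and may have self-loops. We write $W$ for the adjacency matrix. The *degree* of a node is its in-degree plus its out-degree. Distances between nodes ignore the direction of links unless we say otherwise. The *link distance* $d_\ell(G,G')$ is the number of links that belong to exactly one of $G$ and $G'$.

An LAR algorithm $\mathcal A$ maps every graph on $[n]$ to a nonnegative vector of unit $L_2$ norm. A *score map* is any map from graphs to $[0,\infty)^n$. A positive score map defines an LAR algorithm by normalization. A map $f$ is *label-independent* if $f(\pi G)=\pi f(G)$ for every permutation $\pi$ of the nodes.

Given $\boldsymbol h,\boldsymbol a\in[0,1]^n$, a *product graph* contains each link $(i,j)$ independently with probability $p_{ij}=h_ia_j$. The expected out-degree and in-degree of node $i$ are $\theta_i^+=h_i\sum_ja_j$ and $\theta_i^-=a_i\sum_jh_j$. Thus $m=\sum_i\theta_i^+=\sum_i\theta_i^-$ and $p_{ij}=\theta^+_i\theta^-_j/m$. All objects may depend on $n$.

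### 3.1 Distance measures

Throughout, $d$ is either of the two metrics

$$d_2(w,w')=\|w-w'\|_2,\qquad d_r(w,w')=\frac1{n^2}\bigl|\{(u,v):\operatorname{sign}(w_u-w_v)\ne\operatorname{sign}(w'_u-w'_v)\}\bigr|.$$

The second is the rank distance, with a tie in only one of the vectors counted as a disagreement. Each result holds for either choice of $d$, used in both its hypothesis and its conclusion.

### 3.2 Stability and similarity

**Definition 1** *For a random graph $G$, let*

$$I_{\mathcal A}(k)=\mathbb E\max_{G':\,d_\ell(G,G')\le k}d(\mathcal A(G),\mathcal A(G')).$$

*Algorithm $\mathcal A$ is $k$-stable if $I_{\mathcal A}(k)=o(1)$. It is robust if it is $k$-stable for every $k=o(m)$.*

**Definition 2** *Algorithms $\mathcal A$ and $\mathcal B$ are similar if $\mathbb E\,d(\mathcal A(G),\mathcal B(G))=o(1)$.*

Since $d$ is bounded, Definition 2 is the similarity with high probability of [9]. Stability with high probability in [9] is $k$-stability for every fixed $k$.

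### 3.3 Local algorithms

For $\Delta\ge2$, let $G_\Delta$ be $G$ with all links at nodes of degree greater than $\Delta$ deleted. The *$(r,\Delta)$-view* of $v$ is the subgraph of $G_\Delta$ induced by the nodes within distance $r$ of $v$ in $G_\Delta$. It is rooted at $v$ and taken up to isomorphism. Each node in it is marked with its in-degree and out-degree in $G$, except that a root of degree greater than $\Delta$ is marked $\infty$. A crawler finds the view by visiting at most $2\Delta^{r+1}$ pages.

**Definition 3** *A score map, or the algorithm it defines, is $(r,\Delta)$-local if the score of each node is a fixed function of its $(r,\Delta)$-view. It is bounded local if $r$ and $\Delta$ are constants and the scores lie in $[1,M]$ for a constant $M$. A degree algorithm is one in which the score of each node is a fixed function of its in-degree and out-degree.*

We call the fixed function the *table*. It may depend on $n$ and on the model, but not on the node or on the sampled graph.

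Changing link $(x,y)$ affects the view of $v$ only if $x$ or $y$ belongs to that view before or after the change. Hence, on every graph,

$$\text{one link change alters at most }8\Delta^r\text{ views.}\tag{1}$$

### 3.4 From algorithms to scores

For $x\in\mathbb R^n$ we write $\|x\|=(\frac1n\sum_vx_v^2)^{1/2}$. A score map $f$ is *$(k,\delta)$-stable at $G$* if $\|f(G)-f(G')\|\le\delta$ whenever $d_\ell(G,G')\le k$.

To an algorithm $\mathcal A$ we associate a score map $f$. If $d=d_2$, let $f(G)=\sqrt n\,\mathcal A(G)$. If $d=d_r$, let $f_v(G)=\frac1n|\{u:\mathcal A(G)_u<\mathcal A(G)_v\}|$. In both cases $\|f(G)\|\le1$, and $f$ is label-independent if $\mathcal A$ is.

**Lemma 1** *(a) With probability at least $1/2$, the map $f$ is $(k,2\sqrt{I_{\mathcal A}(k)})$-stable at $G$.*

*(b) Let $\varphi$ be a score map with $\mathbb E\|f(G)-\varphi(G)\|\le\beta$, where $0<\beta\le1$. There is a function $g$ with $1\le g(t)\le2+t/\beta$ such that the algorithm $\mathcal B$ with scores $g(\varphi_v)$ satisfies $\mathbb E\,d(\mathcal A(G),\mathcal B(G))\le4\sqrt\beta$.*

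PROOF: For $d_r$, the quantity $n|f_v(G)-f_v(G')|$ is at most the number of nodes whose comparison with $v$ changes. So for both distances $\|f(G)-f(G')\|^2\le2d(\mathcal A(G),\mathcal A(G'))$. Part (a) follows from Markov's inequality.

For (b) with $d_2$, take $g(t)=1+t/\beta$. Normalizing a vector at most doubles its distance from a unit vector, so the expected error is at most $2\,\mathbb E\|f-\varphi-\beta\mathbf 1\|\le4\beta$.

For (b) with $d_r$, let $\eta=\sqrt\beta$ and $g(t)=1+\lfloor t/\eta+U\rfloor$, with $U$ uniform in $[0,1]$. The vector $g(f)$ differs in order from $\mathcal A(G)$ only by new ties, on pairs with $0<f_v-f_u<\eta$. Given $v$, let $u_0$ be the lowest ranked such $u$. There are at most $n(f_v-f_{u_0})<\eta n$ such $u$, so $d_r(\mathcal A(G),g(f))\le2\eta$. Also $\Pr_U[g(f_v)\ne g(\varphi_v)]\le|f_v-\varphi_v|/\eta$. Hence $\mathbb E\,d_r(g(f),g(\varphi))\le2\beta/\eta$, and some fixed $U$ achieves the bound. □

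## 4 Stability and locality on sparse product graphs

In this section we make the following assumption.

**Assumption 1** *There are constants $\gamma\in(0,1]$ and $K\ge1$ such that $m\ge n/K$ and $\sum_i\bigl((\theta_i^+)^{1+\gamma}+(\theta_i^-)^{1+\gamma}\bigr)\le Kn$.*

It implies $m=\Theta(n)$. Bounding the second moment of each degree shows that it also implies

$$\mathbb E\sum_v(1+\deg v)^{1+\gamma}=O(n).\tag{2}$$

### 4.1 Mathematical Tools

**Fourier expansion.** Suppose that links $e$ are independent, with probabilities $p_e<1$. For a set $S$ of links of positive probability, let

$$\chi_S=\prod_{e\in S}\frac{W_e-p_e}{\sqrt{p_e(1-p_e)}}.$$

These functions form an orthonormal basis. We write $g=\sum_S\hat g(S)\chi_S$, and $g^{\le D}$ for the sum of the terms with $|S|\le D$. Let $G'$ be obtained from $G$ by resampling each entry of $W$ independently with probability $1/D$. Then (see [21])

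$$\mathbb E\,(g(G)-g(G'))^2=2\sum_S\bigl(1-(1-1/D)^{|S|}\bigr)\hat g(S)^2\ge\mathbb E\,(g-g^{\le D})^2.\tag{3}$$

**Concentration.** For a set $\mathcal E$ of graphs, let

$$d_T(G,\mathcal E)=\sup_\alpha\min_{G'\in\mathcal E}\sum_{e:W_e\ne W'_e}\alpha_e,$$

where $\alpha$ ranges over nonnegative vectors with $\|\alpha\|_2\le1$. Talagrand's inequality [22] states that for independent links, $\Pr[\mathcal E]\Pr[d_T(G,\mathcal E)\ge t]\le e^{-t^2/4}$.

**Lemma 2** *Let $G$ have independent links, at most $m$ of them in expectation. Let $1\le b\le m$ and $\Pr[G\in\mathcal E]\ge e^{-b}$. With probability at least $1-2e^{-b}$, the graph $G$ is within link distance $O(\sqrt{mb})$ of a member of $\mathcal E$.*

PROOF: Call a graph typical if its number of links is within $C\sqrt{mb}$ of the expectation. By Bernstein's inequality, for a large absolute constant $C$, the graph $G$ is typical with probability at least $1-e^{-b}/2$. The set $\mathcal E'$ of typical members of $\mathcal E$ thus has probability at least $e^{-2b}$. So $d_T(G,\mathcal E')<\sqrt{12b}$ with probability at least $1-e^{-b}$.

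Suppose that this holds and that $G$ is typical. Taking $\alpha$ uniform on the links of $G$, we find $G'\in\mathcal E'$ that lacks only $O(\sqrt{mb})$ links of $G$. Since both graphs are typical, $G'$ also has only $O(\sqrt{mb})$ links outside $G$. □

### 4.2 Removing global advice

The next lemma says that a stable algorithm gains nothing from a short description of the whole graph.

**Lemma 3** *Let $G$ have independent links, $O(n)$ of them in expectation, and let $M=(\log n)^{O(1)}$. Let $f$ take values in $[0,M]^n$ and be $(n^{0.9},\delta)$-stable at $G$ with probability at least $3/4$. Let $\mathcal F$ be a family of at most $e^{\sqrt n}$ maps into $[0,M]^n$, such that one link change alters at most $n^{o(1)}$ coordinates of any of them. If*

$$\mathbb E\min_{\psi\in\mathcal F}\|f(G)-\psi(G)\|\le\eta,$$

*then a single $\psi\in\mathcal F$ satisfies $\mathbb E\|f(G)-\psi(G)\|\le2\eta+\delta+o(1)$.*

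PROOF: With probability at least $1/4$, the map $f$ is stable at $G$ and the minimum is at most $2\eta$. So for some $\psi\in\mathcal F$, the set $\mathcal E$ of graphs at which $f$ is stable and $\|f-\psi\|\le2\eta$ has probability at least $e^{-2\sqrt n}$. By Lemma 2, except with probability $2e^{-2\sqrt n}$, some $G'\in\mathcal E$ is within $O(n^{3/4})$ links of $G$. Then

$$\|f(G)-\psi(G)\|\le\|f(G)-f(G')\|+\|f(G')-\psi(G')\|+\|\psi(G')-\psi(G)\|\le\delta+2\eta+Mn^{-1/8+o(1)}.$$

The exceptional event contributes $o(1)$ to the expectation. □

### 4.3 Two auxiliary graphs

Sections 4.3–4.5 prove the following proposition.

**Proposition 1** *Let Assumption 1 hold, let $k\le n$ with $k=\omega(n\log\log n/\log n)$, and let $M=(\log n)^{O(1)}$. Let $f$ be a label-independent map into $[0,M]^n$ that is $(k,\delta)$-stable at $G$ with probability at least $1/2$. Then there is an $(r,\Delta)$-local map $\varphi$ into $[0,M]^n$, with $r=\lceil20m/k\rceil$ and $\Delta=(\log n)^{O(1)}$, such that*

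$$\mathbb E\|f(G)-\varphi(G)\|\le20\delta+o(1).$$

Set

$$\varepsilon=k/n,\qquad D=\lceil20m/k\rceil,\qquad L=(200K/\varepsilon)^{1/\gamma},\qquad\Delta=\lceil L\ln^2n\rceil.$$

Then $1/\varepsilon$, $L$ and $\Delta$ are at most polylogarithmic. Also $D=o(\log n/\log\log n)$, so $(\log n)^{O(D)}=n^{o(1)}$.

**The fine graph $G^*$.** Round $\theta_i^+$ and $\theta_i^-$ down to multiples of $n^{-1/10}$, obtaining $x_i$ and $y_i$. Let $G^*$ have independent links with probabilities $p^*_{ij}=x_iy_j/(m+x_iy_j)\le p_{ij}$. Then

$$\sum_{i,j}(p_{ij}-p^*_{ij})\le2n^{0.9}+\sum_{i,j}p_{ij}^{1+\gamma}=O(n^{0.9}+n^{1-\gamma}).\tag{4}$$

The probability of a given value of $G^*$ is proportional to $\prod_i(x_i/m)^{\mathrm{out}(i)}y_i^{\mathrm{in}(i)}$. So, given all in-degrees and out-degrees, $G^*$ is uniformly distributed.

Node $i$ is *heavy* if $\max(x_i,y_i)>L$. Its *tag* $t_i$ is the symbol $*$ if it is heavy, and $(x_i,y_i)$ otherwise. There are $n^{1/5+o(1)}$ possible tags. By Chernoff bounds, with probability $1-n^{-\omega(1)}$ every node that is not heavy has degree at most $\Delta$ in $G^*$.

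**The coarse graph $\tilde G$.** For nodes that are not heavy, round $x_i$ and $y_i$ down to multiples of $\varepsilon/100$, obtaining $\tilde x_i$ and $\tilde y_i$. There are at most $T=(100L/\varepsilon+1)^2$ resulting pairs. Set $\tilde x_i=\tilde y_i=0$ for heavy nodes, and also for nodes whose pair occurs fewer than $\varepsilon n/(200LT)$ times. The *class* of $i$ is its final pair $(\tilde x_i,\tilde y_i)$. It is a function of the tag of $i$.

Let $\tilde G$ have independent links with probabilities $\tilde p_{ij}=\tilde x_i\tilde y_j/(m+\tilde x_i\tilde y_j)$. Then

$$\sum_{i,j}(p^*_{ij}-\tilde p_{ij})\le\sum_i(x_i-\tilde x_i+y_i-\tilde y_i)\le\frac{2\varepsilon n}{100}+\frac{2Kn}{L^\gamma}+\frac{\varepsilon n}{100}=\frac{4k}{100}.$$

The three terms account for rounding, heavy nodes and rare pairs.

Couple the graphs so that $\tilde G\subseteq G^*\subseteq G$, independently over the links. By Chernoff bounds, $d_\ell(G,\tilde G)\le k/10$ except with probability $e^{-\Omega(k)}$. By Lemma 2 with $b=\sqrt n$, the graph $G$ is within $O(n^{3/4})$ links of a graph at which $f$ is $(k,\delta)$-stable, except with probability $2e^{-\sqrt n}$. Therefore, with probability $1-O(e^{-\sqrt n})$,

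$$d_\ell(G,\tilde G)\le k/10,\quad\text{and}\quad\|f(G')-f(G'')\|\le2\delta\ \text{ for all }G',G''\text{ within }k/2\text{ links of }G.\tag{5}$$

On this event $f$ is $(n^{0.9},2\delta)$-stable at both $G^*$ and $\tilde G$.

### 4.4 Locality when the classes are visible

The following lemma is proved in Appendix A. It says that the low-degree part of a label-independent map is local, apart from a few coefficients that are shared by all nodes.

**Lemma 4** *Let $\lambda=(\log n)^{O(1)}$ and $1\le D=o(\log n/\log\log n)$. Suppose that the nodes form at most $\lambda$ classes, and that links are independent, with probabilities that depend only on the classes of their endpoints. Suppose that each nonzero probability lies in $[1/(\lambda n),\lambda/n]$ and joins classes of size at least $n/\lambda$. Let $f$ be a label-independent map into $[0,\lambda]^n$. Then there are:*

- *$n^{o(1)}$ functions $P_\tau(v,G)$, each a fixed linear combination of the numbers of copies, rooted at $v$, of class-marked trees with at most $D$ links;*
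- *coefficients $z_\tau(G)\in[-n,n]$, which are multiples of $1/n$ and do not depend on $v$;*
- *an event $\mathcal Z$ of probability at least $1-n^{-0.1}$;*

*such that, for large $n$ and every $v$,*

$$\mathbb E\Bigl[\mathbf 1_{\mathcal Z}\,\Bigl|f_v^{\le D}(G)-\sum_\tau z_\tau(G)P_\tau(v,G)\Bigr|\Bigr]\le n^{-1/3}.$$

The graph $\tilde G$ satisfies the hypotheses. Resampling its entries with probability $1/D$ changes at most $2m/D\le k/10$ links in expectation, and at most $k/5$ links except with probability $e^{-\Omega(k)}$. By (3) and (5),

$$\mathbb E\|f(\tilde G)-f^{\le D}(\tilde G)\|\le2\delta+o(1).$$

For each possible coefficient vector $z$ and each graph $\Gamma$, let $\psi_z(\Gamma)_v$ be the point of $[0,M]$ nearest to $\sum_\tau z_\tau P_\tau(v,\Gamma_\Delta)$. There are at most $e^{\sqrt n}$ of these maps. By (1), one link change alters $n^{o(1)}$ coordinates of each.

We have $\tilde G_\Delta=\tilde G$ with probability $1-n^{-\omega(1)}$. Projection onto $[0,M]$ is a contraction that fixes $f$, and two numbers in $[0,M]$ satisfy $|s-s'|^2\le M|s-s'|$. So Lemma 4 gives

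$$\mathbb E\min_z\|f(\tilde G)-\psi_z(\tilde G)\|\le2\delta+o(1).$$

By Lemma 3, one fixed map $\psi=\psi_z$ satisfies

$$\mathbb E\|f(\tilde G)-\psi(\tilde G)\|\le6\delta+o(1).\tag{6}$$

This map is local, except that it reads the classes of the nodes in the view.

### 4.5 Hiding the parameters

Given $G^*$, the graph $\tilde G$ is obtained by keeping each link $(i,j)$ independently with probability $\tilde p_{ij}/p^*_{ij}$. This probability is a function of the tags $t_i$ and $t_j$, and it is zero if either tag is $*$. We call this operation *thinning*.

For a graph $\Gamma$ and any tag vector $t'$, define $\Psi(\Gamma,t')$ as follows. Reset to $*$ the tags of the nodes of degree greater than $\Delta$. Thin $\Gamma$ according to the resulting tags, and apply $\psi$ with the classes that these tags determine. Then take the expectation over the thinning.

The value $\Psi(\Gamma,t')_v$ depends only on the $(D,\Delta)$-view of $v$ and the tags of its nodes of degree at most $\Delta$. Also $\Psi(\pi\Gamma,\pi t')=\pi\Psi(\Gamma,t')$. For the true tag vector $t$, with probability $1-n^{-\omega(1)}$ no tag of $G^*$ is changed by the reset. Thus (5), (6) and Jensen's inequality give

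$$\mathbb E\|f(G^*)-\Psi(G^*,t)\|\le8\delta+o(1).\tag{7}$$

Given $G^*$, let $\pi$ be uniform among the permutations that preserve the in-degree and out-degree of every node. Since $G^*$ is uniform given these degrees, $\pi G^*$ has the same distribution as $G^*$. By label independence,

$$\|f(\pi G^*)-\Psi(\pi G^*,t)\|=\|f(G^*)-\Psi(G^*,\pi^{-1}t)\|.$$

Let $\Phi(G^*)=\mathbb E_\pi\Psi(G^*,\pi^{-1}t)$. By (7) and Jensen's inequality,

$$\mathbb E\|f(G^*)-\Phi(G^*)\|\le8\delta+o(1).$$

In the average that defines $\Phi(G^*)_v$, each node of the view draws a tag, without replacement, from the nodes that have its in-degree and out-degree. So $\Phi(G^*)_v$ is determined by the view and by a histogram $H$. The histogram counts the nodes of $G^*$ with each tag and each pair of degrees of sum at most $\Delta$.

For each fixed $H$ this defines a $(D,\Delta)$-local map $\varphi_H$, where views incompatible with $H$ receive score 0. There are at most $(n+1)^{n^{1/5+o(1)}}\le e^{\sqrt n}$ histograms. A second application of Lemma 3 gives one local map $\varphi$ with

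$$\mathbb E\|f(G^*)-\varphi(G^*)\|\le18\delta+o(1).$$

Finally, $\mathbb E\|f(G)-f(G^*)\|\le2\delta+o(1)$ by (5), and $\mathbb E\|\varphi(G)-\varphi(G^*)\|=o(1)$ by (1) and (4). This proves Proposition 1. □

### 4.6 Locality of stable algorithms

**Theorem 1** *Let Assumption 1 hold, and let $k\le n$ with $k=\omega(n\log\log n/\log n)$. For every label-independent algorithm $\mathcal A$ there is an $(r,\Delta)$-local algorithm $\mathcal B$, with $r=O(n/k)$ and $\Delta=(\log n)^{O(1)}$, such that*

$$\mathbb E\,d(\mathcal A(G),\mathcal B(G))\le C\,I_{\mathcal A}(k)^{1/4}+o(1),$$

*where $C$ is an absolute constant. In particular, if $\mathcal A$ is $k$-stable, then it is similar to a local algorithm that visits $n^{o(1)}$ pages per score.*

PROOF: Let $f$ be the score map of $\mathcal A$, and write $I=I_{\mathcal A}(k)$. For $M\ge4$, let $\bar f=\min(f,M)$ coordinatewise. We claim that

$$\mathbb E\|f(G)-\bar f(G)\|\le I+O\bigl((n/k)M^{-\gamma}\bigr).\tag{8}$$

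For $d_r$ the left side is zero. For $d_2$, let $S=\{v:f_v(G)>M\}$, so that $|S|\le n/M^2$. At least $3n/4$ nodes have $f_v(G)\le2$. Choose a set $S'$ of $|S|$ of them, and let $\pi$ exchange $S$ with $S'$. Then

$$\|f(G)-\bar f(G)\|\le\|f(G)-\pi f(G)\|=d_2(\mathcal A(G),\mathcal A(\pi G)).$$

Moreover $d_\ell(G,\pi G)\le2\sum_{v\in S\cup S'}\deg v$. By (2) and Hölder's inequality, this has expectation $O(nM^{-\gamma})$. It therefore exceeds $k$ with probability $O((n/k)M^{-\gamma})$. Since $\|f-\bar f\|\le1$ always, (8) follows.

Take $M=(\log n)^{2/\gamma}$, so that the last term of (8) is $o(1)$. By Lemma 1(a), Proposition 1 applies to $\bar f$ with $\delta=2\sqrt I$. We obtain a local map $\varphi$ with $\mathbb E\|f-\varphi\|\le\beta$, where $\beta=40\sqrt I+I+o(1)$ is positive. If $\beta\le1$, Lemma 1(b) completes the proof. Otherwise the bound is trivial. □

**Corollary 1** *Let Assumption 1 hold. If $\mathcal A$ is label-independent and robust, then for every $\zeta>0$ there is a bounded local algorithm $\mathcal B$ with $\limsup_n\mathbb E\,d(\mathcal A(G),\mathcal B(G))\le\zeta$. Conversely, every bounded local algorithm is label-independent and robust.*

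PROOF: Robustness implies that $\limsup_nI_{\mathcal A}(\varepsilon n)\to0$ as $\varepsilon\to0$. Repeat the last proof with $k=\varepsilon n$ for a small constant $\varepsilon$, with $M$ a large constant, and with $\beta$ a small constant. We get error at most $\zeta/2$, a constant radius $r$, and scores in $[1,2+M/\beta]$.

It remains to replace $\Delta$ by a constant $\Delta_0$. Let $S_j$ be the set of nodes within distance $j$ of a node of degree greater than $\Delta_0$. Then $\mathbb E|S_0|=O(n/\Delta_0)$ and $|S_{j+1}|\le\sum_{v\in S_j}(1+\deg v)$. By (2) and Hölder's inequality,

$$\mathbb E|S_{j+1}|/n=O\bigl((\mathbb E|S_j|/n)^{\gamma/(1+\gamma)}\bigr).$$

So $\mathbb E|S_r|/n$ is arbitrarily small when $\Delta_0$ is large. Outside $S_r$, the $(r,\Delta_0)$-view equals the $(r,\Delta)$-view. Applying the same table to $(r,\Delta_0)$-views therefore adds an arbitrarily small error.

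For the converse, (1) shows that $k$ link changes alter $O(k)$ scores, all of which lie in $[1,M]$. The output moves by $O(\sqrt{k/n})$ in $d_2$ and by $O(k/n)$ in $d_r$. □

## 5 Stability and similarity on dense product graphs

When the average degree grows, an adversary can control the entire output vector in the way that it controlled the advice in Lemma 3. No assumption on the distribution of the degrees is needed.

**Theorem 2** *Consider any class of product graphs with $m=\omega(n)$, and let $k=\omega(\sqrt{nm})$. Every label-independent $k$-stable algorithm is similar to a degree algorithm. In particular, this holds for every label-independent robust algorithm.*

PROOF: Let $f$ be the score map of the algorithm. Choose $\delta\to0$ so slowly that $f$ is $(k,\delta)$-stable at $G$ with probability at least $1/2$, and that $b=n\ln(3/\delta)+1$ satisfies $b\le m$ and $\sqrt{mb}=o(k)$.

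*The output is nearly constant.* The set $\{c\ge0:\|c\|\le1\}$ has a $\delta$-net of at most $(3/\delta)^n$ of its own points. So for some point $c$ of the net, with probability at least $e^{-b}$ the map $f$ is stable at $G$ and $\|f(G)-c\|\le\delta$. By Lemma 2, with probability $1-o(1)$,

$$\|f(G')-c\|\le2\delta\quad\text{for all }G'\text{ within }k/2\text{ links of }G.\tag{9}$$

*Nodes with close parameters get close scores.* Let $\theta_i=(\theta_i^+,\theta_i^-)$. For a permutation $\pi$, let $\operatorname{cost}(\pi)=\sum_i\|\theta_i-\theta_{\pi(i)}\|_1$. The triangle inequality gives

$$\sum_{i,j}|h_ia_j-h_{\pi(i)}a_{\pi(j)}|\le\operatorname{cost}(\pi).$$

So we can couple $G$ with a graph $G'$, distributed as $\pi G$, with $\mathbb E\,d_\ell(G,G')\le\operatorname{cost}(\pi)$.

Suppose that $\operatorname{cost}(\pi)\le k/8$. With probability at least $3/4-o(1)$, (9) gives $\|f(G')-c\|\le2\delta$. With probability $1-o(1)$, label independence and (9) give $\|f(G')-\pi c\|\le2\delta$. Hence, for large $n$,

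$$\operatorname{cost}(\pi)\le k/8\quad\Longrightarrow\quad\|c-\pi c\|\le4\delta.\tag{10}$$

*The table.* Let $\xi_i$ be the pair formed by the out-degree and in-degree of node $i$. Write $q_i(\xi)=\Pr[\xi_i=\xi]$ and $q(\xi)=\sum_iq_i(\xi)$. Restricting to pairs $\xi$ with $q(\xi)>0$, define

$$\varphi(\xi)=\sum_i\frac{q_i(\xi)}{q(\xi)}c_i,\qquad Q_{ij}=\sum_\xi\frac{q_i(\xi)q_j(\xi)}{q(\xi)}.$$

Set $\varphi=0$ on the other pairs. The matrix $Q$ is doubly stochastic. By Birkhoff's theorem there is a random permutation $\pi$ with $\Pr[\pi(i)=j]=Q_{ij}$.

Use the triangle inequality through $\xi$, and the fact that each in-degree and out-degree has variance at most its mean. We get

$$\mathbb E\operatorname{cost}(\pi)\le2\sum_i\mathbb E\|\xi_i-\theta_i\|_1\le2\sum_i\Bigl(\sqrt{\theta_i^+}+\sqrt{\theta_i^-}\Bigr)\le4\sqrt{nm}=o(k).$$

The variance of a random variable is half the expected squared difference of two independent copies. Applying this for each $\xi$, and then using (10),

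$$\frac1n\sum_i\mathbb E\,(c_i-\varphi(\xi_i))^2=\frac1{2n}\sum_{i,j}Q_{ij}(c_i-c_j)^2=\frac12\,\mathbb E\|c-\pi c\|^2=o(1).$$

Together with (9), this shows that $\mathbb E\|f(G)-(\varphi(\xi_i))_i\|=o(1)$. Lemma 1(b) gives the degree algorithm. The last claim holds because $\sqrt{nm}=o(m)$. □

## 6 Case studies

### 6.1 The Erdős–Rényi model

The model $\mathcal G(n,p)$ is the product model with $h_i=a_i=\sqrt p$. We use it to show that the thresholds of Theorems 1 and 2 cannot be substantially lowered.

Both examples have scores in $\{1,2,3\}$. For such an algorithm $\mathcal A$, changing $o(n)$ scores moves the output by $o(1)$ in both distances. Also, if $\mathcal A$ is similar to $\mathcal B$, then for independent uniform nodes $u$ and $v$,

$$\Pr[\mathcal A(G)_u>\mathcal A(G)_v\text{ and }\mathcal B(G)_u\le\mathcal B(G)_v]=o(1).\tag{11}$$

For $d_r$ this is immediate. For $d_2$, each such pair contains a node at which the two weight vectors differ by at least $1/(6\sqrt n)$, and there are at most $36n\,d_2^2$ such nodes.

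**Theorem 3** *On $\mathcal G(n,2/n)$ there is a label-independent algorithm $\mathcal A$ with the following properties.*

*(a) It is $k$-stable for every $k=o(n/(\log n\log\log n))$.*

*(b) It is not similar to any algorithm whose score at $v$ is determined by the links incident to the nodes within distance $(\ln n)/10$ of $v$. In particular, it is not similar to any $(r,\Delta)$-local algorithm with $r=o(\log n)$.*

PROOF: The idea is that a neighborhood of logarithmic size can serve as a name for a node. Names let a node interact with an arbitrarily distant one.

*The algorithm.* Choose $R$ with $30\ln n\le2^R<60\ln n$. Let $O(x)$ be the graph, rooted at $x$, formed by all links leaving the nodes at directed distance less than $R$ from $x$. Let $i$ be the number of these nodes and $e$ the number of these links. Call $O(x)$ *good* if it is a tree with $20\ln n\le i\le\ln^2n$ and $e\le2.5\,i$.

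A node is *active* if it has exactly two out-neighbors $x_1,x_2$, and both $O(x_1)$ and $O(x_2)$ are good. Its *signature* is the unordered pair of their isomorphism types.

Fix a function $\mathsf H$, chosen below, from signatures to $n$ buckets. Inactive nodes receive score 2. An active node receives score 3 if no other active node falls in its bucket, and score 1 otherwise. This algorithm is label-independent.

*Stability.* Let $N(x)$ be the number of nodes with a directed path of length at most $R$ to $x$. If the changed links all start in a set $S$, then at most $\sum_{x\in S}N(x)$ nodes change their activity or signature. Each such node affects at most three scores.

Let $s=2^{-R}/8$. Comparison with a branching process gives $\ln\mathbb E\,e^{sN(x)}\le\phi_R$, where $\phi_0=s$ and $\phi_j=s+2(e^{\phi_{j-1}}-1)$. We claim that $\phi_j\le4s2^j$ for $j\le R$. Indeed, using $e^\phi-1\le\phi(1+\phi)$ for $0\le\phi\le1$, induction gives

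$$\frac{\phi_j}{s2^j}\le\Bigl(\sum_{l\le j}2^{-l}\Bigr)\exp\Bigl(\sum_{l<j}\phi_l\Bigr)\le2e^{1/2}<4.$$

Thus $\phi_R\le1/2$. By Jensen's inequality,

$$\mathbb E\max_{|S|=k}\sum_{x\in S}N(x)\le\frac ks\,\mathbb E\ln\Bigl(\frac1k\sum_xe^{sN(x)}\Bigr)=O\bigl(k\log n\,\log(en/k)\bigr).\tag{12}$$

This is $o(n)$ for the stated $k$, which proves (a) for every $\mathsf H$.

*Many nodes are active.* An exploration to depth $O(R)$ from one or two given nodes can be coupled, with error $o(1)$, to independent branching processes with Poisson(2) offspring. The generation sizes of such a process satisfy $Z_j/2^j\to Z$ almost surely, with $\mathbb EZ=1$. On the event $Z\ge1$, which has positive probability, we have $i\sim Z2^R$ and $e\sim2i$. So each node is active with probability at least a constant $c_0>0$.

*Signatures are distinct.* For a given good tree, the probability that $O(x)$ is isomorphic to it is at most

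$$n^e(2/n)^e(1-2/n)^{ni-e}\le(1+o(1))\,e^{(2.5\ln2-2)i}\le n^{-5}.$$

The same bound holds conditionally on $O(y)$, if we require $O(x)$ to be disjoint from $O(y)$. By a union bound, with probability $1-o(1)$ any two isomorphic good trees of $G$ share a node. Likewise, with probability $1-o(1)$ two independent samples have no signature in common.

Assume the first of these events. Let $v$ be an active node whose ball of radius $2R+2$ induces a tree, with no loops or antiparallel links. Suppose that $v'$ has the same signature. Then there are nodes $z_1,z_2$ that are reached from $v$ through its two different out-links, and from $v'$ through its two different out-links, by directed paths of length at most $R+1$. Both $v$ and $v'$ lie on the unique path between $z_1$ and $z_2$ in the ball. Each of them is the only node of that path with two outgoing path links. Hence $v'=v$.

A ball of radius $2R+2$ has polylogarithmic expected size, and it is a tree with probability $1-o(1)$. So the expected number of active nodes that share their signature is $o(n)$. It follows that, with probability bounded away from zero, the graph has at least $c_0n/2$ distinct signatures.

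*The algorithm is not local.* Let $G$ and $G''$ be independent samples, and let $u,v$ be independent uniform nodes. Let $U$ be the set of nodes within distance $(\ln n)/10$ of $u$ or $v$ in $G$. Define $G'$ to agree with $G$ on all pairs incident to $U$, and with $G''$ on all other pairs.

The set $U$ can be found by revealing only pairs incident to $U$. Hence $(G',u,v)$ has the same distribution as $(G,u,v)$. Also $\mathbb E|U|=O(4^{(\ln n)/10})=O(n^{0.14})$, and $d_\ell(G',G'')\le n^{0.2}$ with probability $1-o(1)$. By (12), all but $o(n)$ of the signatures of $G''$ then occur in $G'$, with probability $1-o(1)$.

Therefore the following hold together with probability bounded away from zero:

- node $u$ has no out-links;
- node $v$ is active, and no other node of $G$ has its signature;
- at least $c_0n/3$ distinct signatures occur in $G'$ but not in $G$.

Now choose $\mathsf H$ uniformly at random. With probability at least $1/e$, no other signature of $G$ falls in the bucket of $v$. Independently, with probability at least $1-e^{-c_0/3}$, one of the new signatures of $G'$ falls there. In that case $v$ has score 3 in $G$ and score 1 in $G'$, while $u$ has score 2 in both.

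Fix an $\mathsf H$ for which this last outcome has probability bounded away from zero. Any algorithm $\mathcal B$ as in (b) compares $u$ and $v$ in the same way in $G$ and in $G'$. So it disagrees with $\mathcal A$ on this pair in one of the two graphs, and (11) fails. □

**Theorem 4** *On $\mathcal G(n,1/2)$ there is a label-independent algorithm that is $k$-stable for every $k=o(\sqrt{nm})=o(n^{3/2})$ and is not similar to any degree algorithm.*

PROOF: Let $Y_v=\sum_{u\ne v}(2W_{uv}-1)(2W_{vu}-1)$. Give $v$ score 2 if $Y_v>0$, and score 1 otherwise.

Changing $k$ links moves the numbers $Y_v$ by at most $4k$ in total. For fixed $\eta>0$, the expected number of nodes with $|Y_v|\le\eta\sqrt n$ is $O(\eta n)$. At most $4k/(\eta\sqrt n)$ other nodes change their score. Letting $\eta\to0$ proves stability.

Fix $u\ne v$. Condition on $W_{uu},W_{uv},W_{vu},W_{vv}$ and on the in-degrees and out-degrees of $u$ and $v$. With probability $1-o(1)$, these degrees are within $n^{0.6}$ of $n/2$. The remaining in-neighbors and out-neighbors of $u$ and $v$ form four independent uniform sets of given sizes.

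So $Y_u$ and $Y_v$ are independent affine functions of hypergeometric variables, with means $O(n^{0.2})$ and variances $(1+o(1))n$. By the central limit theorem for the hypergeometric distribution, the two scores are asymptotically uniform on $\{1,2\}^2$. The comparison made by a degree algorithm is fixed by the conditioning, so (11) fails. □

### 6.2 Power law graphs

Suppose that $\theta_i^-=\Theta((n/i)^{1/(\alpha-1)})$, so that the expected in-degrees follow a power law with exponent $\alpha$. Suppose also that the expected out-degrees are bounded, or follow another power law with exponent above 2.

If $\alpha>2$, then Assumption 1 holds for every sufficiently small $\gamma$, and Theorem 1 applies. This includes the range $2<\alpha<3$ that is left open in [9], and the exponent $2.1$ reported for the Web. In this range the neighborhoods of a page can grow very quickly through pages of high degree. The local algorithm remains small because it never crawls through such pages.

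If the expected in-degrees have the same form with $1<\alpha\le2$, then $m=\omega(n)$. Theorem 2 then applies, whatever the out-degrees.

### 6.3 The HITS algorithm

Suppose that all $h_i$ and $a_i$ are bounded below by a positive constant. With high probability the gap between the first two singular values of $W$ is then $\Theta(n)$ [9]. Changing $k$ links is a perturbation of spectral norm at most $\sqrt k$, so by [9, Lemma 3] HITS is robust in $d_2$. Theorem 2 shows that this alone forces it to be similar to a degree algorithm. The analysis of [9] is still needed to identify the table as the in-degree.

## 7 Conclusions

We showed that on product graphs, stability under many link changes restricts what a label-independent algorithm can compute. Under Assumption 1, the threshold for locality is $n/(\log n)^{1+o(1)}$ changes. When the average degree diverges, $\omega(\sqrt{nm})$ changes force the algorithm to rank by a function of the degrees.

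Several questions remain. Theorems 1 and 3 leave a gap of a factor $(\log\log n)^2$. Our results do not cover sparse product graphs that violate Assumption 1, such as those in which a few pages receive a constant fraction of the links. Our distances also give little importance to the order of the top few pages, and a version for top-$k$ lists would be useful.

Finally, Lemma 4 does not use the product structure, but Section 4.5 relies on it to hide the latent parameters. It would be interesting to know which other models, such as preferential attachment or the copying model, force stable algorithms to be local.

## A Proof of Lemma 4

We write $\Lambda$ for a quantity that is at most $(\log n)^{O(D)}=n^{o(1)}$, and that may change from line to line. Only links of positive probability are considered. For each of them,

$$\mathbb E|\chi_{\{e\}}|=2\sqrt{p_e(1-p_e)}\le(4\lambda/n)^{1/2}.$$

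A connected graph is a *tree* if it has one link fewer than it has nodes.

**Shapes.** Fix $v$. Split each set $S$ of at most $D$ links as $S=C\cup R$. Here $C$ is the component of $v$, whose node set $V(C)$ contains $v$, and $R$ consists of the remaining links. Either part may have no links.

Let $\tau$ be the isomorphism type of $C$ as a rooted class-marked graph, and let $\sigma$ be the type of $R$ as a class-marked graph. There are at most $\Lambda$ types. The distribution of $G$ is invariant under permutations that preserve classes, and $f$ is label-independent. So $\hat f_v(S)$ is a number $c(\tau,\sigma)$ that depends only on the two types.

Let $n_\tau$ be the number of possible copies of $\tau$ rooted at a given node of its root class. Let $n_\sigma$ be the number of possible copies of $\sigma$. A uniformly random copy of $\sigma$ contains $j$ given nodes with probability at most

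$$(2D\lambda/n)^j.\tag{13}$$

In particular, for each $C$, at least half of the copies of $\sigma$ avoid $V(C)$. Parseval's identity gives, for each $\tau$,

$$\sum_\sigma c(\tau,\sigma)^2n_\tau n_\sigma\le2\lambda^2.\tag{14}$$

Here and below, $\sigma$ ranges over the types for which $\tau$ and $\sigma$ together have at most $D$ links. The contribution of $(\tau,\sigma)$ to $f_v^{\le D}$ is

$$c(\tau,\sigma)\sum_C\chi_C\sum_{R\text{ avoiding }V(C)}\chi_R.\tag{15}$$

**Step 1: root components with a cycle are negligible.** Let $\tau$ have $u$ nodes and $l\ge u$ links, so that $n_\tau\le n^{u-1}$. The inner sum in (15) is independent of $\chi_C$, and has second moment at most $n_\sigma$. By (14), the expected absolute value of (15) is at most

$$|c(\tau,\sigma)|\,n_\tau(4\lambda/n)^{l/2}\sqrt{n_\sigma}\le\Lambda n^{(u-1-l)/2}\le\Lambda n^{-1/2}.$$

**Step 2: the other components do not depend on the root.** Let $\tau$ be a tree with $l$ links, so that $n_\tau\le n^l$. We bound the error made by extending the inner sum in (15) to all copies $R$ of $\sigma$.

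Fix $C$, and group the copies $R$ that meet $V(C)$ according to their set $J=R\cap C$ of links shared with $C$. If $J$ is nonempty, it is a forest, and so it covers at least $|J|+1$ nodes. If $J$ is empty, then $R$ contains one of the at most $D+1$ nodes of $C$. By (13), in both cases the group has at most $\Lambda n_\sigma n^{-|J|-1}$ members.

The sum of $\chi_C\chi_R$ over the group is

$$\chi_J^2\cdot\chi_{C\setminus J}\cdot\sum_R\chi_{R\setminus J}.$$

The three factors are independent, and the terms of the last sum are orthonormal. So its expected absolute value is at most

$$(4\lambda/n)^{(l-|J|)/2}\bigl(\Lambda n_\sigma n^{-|J|-1}\bigr)^{1/2}\le\Lambda\sqrt{n_\sigma}\,n^{-(l+1)/2}.$$

Sum over $J$ and $C$, and multiply by $|c(\tau,\sigma)|$. By (14), the total error is at most $\Lambda\sqrt{n_\tau}\,n^{-(l+1)/2}\le\Lambda n^{-1/2}$.

For each tree type $\tau$, define

$$X_\tau(v)=n_\tau^{-1/2}\sum_C\chi_C,\qquad Z_\tau=n_\tau^{1/2}\sum_\sigma c(\tau,\sigma)\sum_R\chi_R.$$

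Here $C$ ranges over the copies of $\tau$ rooted at $v$, and $R$ ranges over all copies of $\sigma$. If $v$ is not in the root class of $\tau$, then $X_\tau(v)=0$. The variable $Z_\tau$ does not depend on $v$. We have $\mathbb EX_\tau(v)^2\le1$, and $\mathbb EZ_\tau^2\le2\lambda^2$ by (14). Steps 1 and 2 show that

$$\mathbb E\Bigl|f_v^{\le D}-\sum_\tau Z_\tau X_\tau(v)\Bigr|\le\Lambda n^{-1/2}.\tag{16}$$

**Step 3: the tree polynomials are local.** Let $\tau$ be a tree with $l$ links. The lower bound on class sizes gives $n_\tau\ge n^l/\Lambda$. Together with the lower bound on link probabilities, this yields

$$X_\tau(v)=\kappa_\tau\sum_\iota\prod_{e\in\tau}(W_{\iota(e)}-p_e),\qquad0<\kappa_\tau\le\Lambda.$$

The sum is over the class-preserving injections $\iota$ of the nodes of $\tau$ that send the root to $v$.

Expand the product. Each term corresponds to a spanning forest $F$ of $\tau$, consisting of the links for which we choose the factor $W_{\iota(e)}$. Suppose that $F$ omits $j$ links. Then $F$ consists of a root component $F_0$ and a forest $F'$ with $j$ components, some of which may be single nodes. The corresponding term is

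$$(-1)^j\kappa_\tau\prod_{e\notin F}p_e\;\sum_{\iota_0}\mathbf 1[\iota_0(F_0)\subseteq G]\,N(\iota_0).$$

Here $\iota_0$ ranges over the injections of $F_0$ rooted at $v$, and $N(\iota_0)$ counts the embeddings of $F'$ in $G$ that avoid the nodes of $\iota_0(F_0)$.

The variable $N(\iota_0)$ is independent of the indicator. By symmetry, its mean $\mu_F$ depends on neither $\iota_0$ nor $v$. To bound its variance, note that only pairs of embeddings with a common link contribute. The union of such a pair has at most $2j-1$ components. There are at most $\Lambda$ patterns of overlap. A pattern with $u$ nodes has at least $u-2j+1$ links, so it occurs at most $\Lambda n^{2j-1}$ times in expectation. Hence $\operatorname{Var}N(\iota_0)\le\Lambda n^{2j-1}$.

The expected number of embeddings of $F_0$ at $v$ is at most $\lambda^D$. Replacing each $N(\iota_0)$ by $\mu_F$ therefore causes an expected absolute error of at most

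$$\Lambda(\lambda/n)^j\lambda^Dn^{j-1/2}\le\Lambda n^{-1/2}.$$

Let $P_\tau(v,G)$ be the result of making this replacement for every $F$. It is a fixed linear combination of the numbers of copies of the rooted trees $F_0$ at $v$, and

$$\mathbb E|X_\tau(v)-P_\tau(v,G)|\le\Lambda n^{-1/2}.\tag{17}$$

In particular, $\mathbb E|P_\tau(v,G)|\le2$ for large $n$.

**Step 4: rounding the coefficients.** Let $\mathcal Z$ be the event that $|Z_\tau|\le n^{0.1}$ for every $\tau$. By Markov's inequality for $Z_\tau^2$, it fails with probability at most $\Lambda n^{-0.2}\le n^{-0.1}$. On $\mathcal Z$, let $z_\tau$ be $Z_\tau$ rounded to the nearest multiple of $1/n$. Elsewhere let $z_\tau=0$. By (16) and (17),

$$\mathbb E\Bigl[\mathbf 1_{\mathcal Z}\Bigl|f_v^{\le D}-\sum_\tau z_\tau P_\tau(v,G)\Bigr|\Bigr]\le\Lambda\bigl(n^{-1/2}+n^{0.1-1/2}+n^{-1}\bigr)\le n^{-1/3}$$

for large $n$. □
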